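# Approximation Thresholds for Robust Matroid Problems with Locally Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Under locally budgeted uncertainty, the items of a combinatorial problem are split into regions, and an adversary has a separate budget in each region. For an unbounded number of regions, robust selection is known to be polynomially solvable, while robust representative selection is APX-hard. Both problems ask for a base of a matroid. We study this contrast for all matroids, with non-negative costs.

Suppose that a matroid contains no representative selection problem with more than $k\ge1$ parts of size $m+1$, where an item may be simulated by a block of items. We give a randomized $(1+\varepsilon)m$-approximation algorithm that runs in time $n^{\mathrm{poly}(k,\log m,1/\varepsilon)}$, up to a factor polynomial in the input length. It rests on a rounding theorem whose additive error is independent of the number of items, regions and constraints.

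As a consequence, for every class of matroids with efficient independence tests, the threshold for constant-factor approximation in randomized quasi-polynomial time is an integer or infinity. It is determined by the representative selection problems that the class contains. The upper bound is unconditional. The matching lower bound assumes the Unique Games Conjecture and a weak non-uniform exponential time hypothesis.

## 1 Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ describe the solutions of a combinatorial problem on the items $E=[n]=\{1,\dots,n\}$, and let $\mathcal U$ be a set of possible cost vectors. The min-max robust problem is
$$\min_{x\in\mathcal X}\ \max_{c\in\mathcal U}\ c^tx .$$
For the budgeted sets of Bertsimas and Sim [3], this problem is polynomially solvable whenever the nominal problem is. Goerigk and Lendl [10] partition $E$ into regions $P_1,\dots,P_K$ and give each region its own budget. They study the set
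$$\mathcal U=\Big\{c:\ c_e=\underline c_e+\delta_e,\ \delta_e\in[0,d_e]\ \forall e,\ \sum_{e\in P_j}\delta_e\le\Gamma_j\ \forall j\Big\}\tag{1}$$
and also propose the variant
$$\mathcal U=\Big\{c:\ c_e=\underline c_e+d_ez_e,\ z_e\in[0,1]\ \forall e,\ \sum_{e\in P_j}z_e\le\Gamma_j\ \forall j\Big\}.\tag{2}$$

Polynomial solvability is preserved for constant $K$. For unbounded $K$, the outcome depends on the nominal problem. Selection, which asks for $p$ out of $n$ items, stays polynomial. Representative selection, which asks for one item from each part of a partition, becomes APX-hard. The other hardness results in [10] all arise by finding representative selection inside another problem.

This raises the question whether there is any other source of hardness. We treat it for approximation when $\mathcal X$ is the set of bases of a matroid. This setting includes selection, representative selection and spanning trees.

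A special case has a long history. If $\underline c=0$ and $d_e=\Gamma_j$ for $e\in P_j$ in (1), we seek a cheapest collection of regions whose union contains a base. For graphs this is the minimum label spanning tree problem [16]. In general it is submodular cover, for which the greedy algorithm has a logarithmic ratio [21] and a primal-dual algorithm has an instance-dependent ratio [8].

Better guarantees are known for particular structures. Set cover and partial set cover with frequency $m$ have $m$-approximations [13, 9]. Vertex cover with a constant number of partial covering requirements has a $(2+\varepsilon)$-approximation [2], and knapsack problems with a constant number of rows have approximation schemes [6]. Bajpai, Chekuri and Kulkarni [1] treat a constant number of submodular constraints. We follow their outline of guessing, relaxing, rounding and repairing. These guarantees rely on bounded frequency or a short list of constraints. We know of no earlier result that identifies the best ratio for an arbitrary class of matroids.

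The paper proceeds as follows. In Section 2.1 we define $\kappa_m(M)$, the largest number of parts of size $m$ in a representative selection problem contained in the matroid $M$. Section 2.2 extends the reduction of [10] to show that large $\kappa_m$ transfers the hardness of vertex cover in $m$-uniform hypergraphs.

Our main contribution is the converse. In Section 2.3 we prove that a fractional base can be rounded region by region, losing a factor $(1+\varepsilon)m$, if we may then add a few regions. Their number depends only on $\kappa_{m+1}(M)$, $m$ and $\varepsilon$. For $m=1$ this resembles the Shapley–Folkman lemma [20], with $\kappa_2(M)$ in place of the number of constraints. Section 2.4 derives an approximation algorithm for both (1) and (2). Section 2.5 combines the two directions: under the complexity assumptions of Section 2.2, the quasi-polynomial approximation threshold of every class of efficiently presented matroids is an integer or infinity. Section 3 lists open questions.

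## 2 Theoretical Results

### 2.1 Problem Formulation

Let $M$ be a matroid on $E$ with rank function $r$, given by an independence oracle. A set is *spanning* if it contains a base. We write $x(S)=\sum_{e\in S}x_e$ and
$$r(Y\mid Z)=r(Y\cup Z)-r(Z),\qquad b(C)=r(E)-r(E\setminus C).$$
Independence, rank and bases *over* $Z$ refer to the contraction $M/Z$. A vector $x\ge0$ is *fractionally spanning* if $x(C)\ge b(C)$ for all $C\subseteq E$. Every point of the base polytope has this property.

All data $\underline c,d,\Gamma$ are non-negative rationals, and $K$ is part of the input. The worst-case cost of $S\subseteq E$ is
$$f(S)=\underline c(S)+\sum_{j\in[K]}g_j(S\cap P_j),$$
where, for (1) and (2) respectively,
$$g_j(S)=\min\{\Gamma_j,d(S)\},\qquad g_j(S)=\int_0^\infty\min\{\Gamma_j,|\{e\in S:d_e>v\}|\}\,dv .$$
Both functions are monotone and submodular and vanish on $\emptyset$. The *robust base problem* is to minimize $f$ over the bases of $M$. We denote its optimal value by $\mathrm{OPT}$.

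Linear programming duality gives, as in [3, 10],
$$g_j(S)=\min_{\pi\in\Pi_j}\Big(\Gamma_j\pi+\sum_{e\in S}d_e(\pi)\Big).\tag{3}$$
For (1), $\Pi_j=\{0,1\}$ and $d_e(\pi)=(1-\pi)d_e$. For (2), $\Pi_j=\{0\}\cup\{d_e:e\in P_j\}$ and $d_e(\pi)=\max\{0,d_e-\pi\}$.

A region can offer many items at one price. We therefore allow a block of items to play the role of a single item.

**Definition.** The matroid $M$ *contains representative selection with $h$ parts of size $m$* if there are pairwise disjoint sets $A_0$ and $A_i^l$, for $i\in[h]$ and $l\in[m]$, with the following property. A union of $A_0$ with some of the blocks $A_i^l$ is spanning if and only if it uses at least one block $A_i^l$ for every $i\in[h]$. The largest such $h\ge0$ is denoted by $\kappa_m(M)$.

Moving a part into $A_0$ shows that every smaller $h$ is also possible. Discarding one block per part shows that $\kappa_{m+1}\le\kappa_m$. Contraction does not increase $\kappa_m$, since the contracted items can be added to $A_0$. A deletion that preserves the rank does not increase it either.

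### 2.2 Hardness Results

A *class* $\mathcal M$ is any set of matroids with descriptions of length polynomial in $n$ and a common polynomial-time independence test. No closure property is required. We call $\kappa_m$ *polylogarithmic on* $\mathcal M$ if $\kappa_m(M)=O(\log^cn)$ on $\mathcal M$ for some constant $c$. A randomized approximation algorithm must meet its guarantee with probability at least $1/2$.

A class may be very sparse, and the sets $A_i^l$ may be hard to find. We therefore use a weak non-uniform form of the exponential time hypothesis.

**(H)** There is $\xi>0$ such that, for all sufficiently large $\ell$, SAT on inputs of length $\ell$ has no circuit of size $2^{\ell^\xi}$.

**Theorem 1.** *Let $m\ge2$, and let $\rho$ be a constant such that weighted vertex cover in $m$-uniform hypergraphs is NP-hard with gap $\rho$. Assume (H). If $\kappa_m$ is not polylogarithmic on $\mathcal M$, then the robust base problem on $\mathcal M$ has no randomized quasi-polynomial $\rho$-approximation, for either (1) or (2).*

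*Proof.* We reduce from the following problem.

**Given:** An $m$-uniform hypergraph with edges $\{v_{i,1},\dots,v_{i,m}\}$, $i\in[h]$, and vertex weights $w_v\ge0$.

**Question:** What is the minimum weight of a vertex set that meets every edge?

Take $M$ with $\kappa_m(M)\ge h$, and sets $A_0,A_i^l$ as in the definition. Put $A_i^l$ into a region associated with the vertex $v_{i,l}$. In the region of $v$, set $\underline c_e=0$ and $d_e=w_v$. Its budget is $w_v$ for (1) and $1$ for (2). All other items form one further region with $d_e=0$. They have $\underline c_e=0$ on $A_0$ and $\underline c_e=1+\sum_vw_v$ elsewhere.

A base that avoids these expensive items costs the total weight of the vertices whose regions it meets, and those vertices form a cover. Conversely, the regions of a cover together with $A_0$ contain a base. The two optimal values are thus equal.

Suppose the gap reduction maps formulas of length $\ell$ to hypergraphs with at most $\ell^a$ edges. For every $c$, the class contains arbitrarily large matroids with $\kappa_m(M)\ge\log^cn$. Fix one and put $\ell=\lfloor\kappa_m(M)^{1/a}\rfloor$, so that $\log n\le(2\ell)^{a/c}$. The instances constructed above have length polynomial in $n$.

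Given a quasi-polynomial $\rho$-approximation, we amplify its success probability, fix its random bits, and hardwire $M$ and the blocks. This gives a circuit for SAT on length $\ell$ of size $2^{O(\log^{a'}n)}\le2^{O(\ell^{aa'/c})}$, where $a'$ does not depend on $c$. For $c>aa'/\xi$ this contradicts (H). ∎

One may take any $\rho<7/6$ for $m=2$ [12], and any $\rho<m-1$ for $m\ge3$ [5]; see [14] for recent improvements. Under the Unique Games Conjecture (UGC), every $\rho<m$ is admissible [15]. A proof of the UGC has been announced in [18]. We keep it as an explicit assumption.

### 2.3 A Rounding Theorem

Throughout this section, $m,k\ge1$ are integers with $\kappa_{m+1}(M)\le k$, and $0<\eta\le1/20$. We fix a fractionally spanning vector $x$ and a partition of $E$ into *cells* $E_1,\dots,E_T$. In Lemmas 3–7 we also assume
$$m\,x_e\le1-\eta\qquad\text{for all }e\in E.\tag{4}$$
This assumption is removed in Theorem 2.

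We will gradually replace $x$ by randomly sampled sets. If the samples make too little progress, the bound on $\kappa_{m+1}$ provides a few cells that correct the problem. The same bound shows that such corrections occur on few scales, which keeps their number independent of $n$.

#### 2.3.1 Dense Sets

A set $Y$ disjoint from $Z$ is *dense over* $Z$ if it can be partitioned into $m+1$ blocks, each of which spans $Y$ over $Z$. The empty set is dense. A union of disjoint sets that are dense over $Z$ is dense over $Z$.

We use two theorems of Edmonds [19, Chapter 42] on a matroid with ground set $W$ and rank function $r'$. It has $m+1$ disjoint bases if $|W\setminus A|\ge(m+1)(r'(W)-r'(A))$ for all $A\subseteq W$. It can be partitioned into $m+1$ independent sets if $|A|\le(m+1)r'(A)$ for all $A\subseteq W$.

**Lemma 1.** *For disjoint sets $W$ and $Z$, there is a set $Y\subseteq W$, dense over $Z$, such that $W\setminus Y$ can be partitioned into $m+1$ sets that are independent over $Z$.*

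*Proof.* Let $Y\subseteq W$ maximize $|Y|-(m+1)r(Y\mid Z)$. Comparing $Y$ with its subsets gives the first of Edmonds' conditions on $Y$. For $A\subseteq W\setminus Y$, comparing with $Y\cup A$ gives $|A|\le(m+1)r(A\mid Z\cup Y)\le(m+1)r(A\mid Z)$, which is the second. ∎

**Lemma 2.** *Let $Y_i$ be dense over $Z_i$ for $i\in[h]$. Each of the following conditions implies $h\le k$.*

*(a) The sets $Y_i$ are pairwise disjoint, $Y_j\cap Z_i=\emptyset$ for $j\ge i$, and $W=\bigcup_i(Z_i\cup Y_i)$ satisfies $r(W\setminus Y_i)<r(W)$ for all $i$.*

*(b) The ranks $y_i=r(Y_i\mid Z_i)$ are positive, and $Z_i\cup Y_i\subseteq Z_{i+1}$ and $y_i\ge(m+1)y_{i+1}$ for all $i<h$.*

*Proof.* (a) Let $B$ be a base of $M/W$, and put $A_0=B\cup(W\setminus\bigcup_iY_i)$. Let the $m+1$ blocks of $Y_i$ form part $i$. We have $Z_i\subseteq A_0\cup Y_1\cup\dots\cup Y_{i-1}$. By induction on $i$, the union of $A_0$ with one block per part spans every $Y_i$, and hence spans $E$. A union that omits part $i$ lies in $B\cup(W\setminus Y_i)$ and is not spanning. Thus $h\le\kappa_{m+1}(M)$.

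(b) Replace each block of $Y_i$ by a base of that block over $Z_i$. The resulting set $Y_i'$ has $(m+1)y_i$ items. Let $B_i$ be a base of $Z_i\setminus(Z_{i-1}\cup Y_{i-1})$ over $Z_{i-1}\cup Y_{i-1}$, where $Z_0=Y_0=\emptyset$. Put
$$Z_i'=B_1\cup Y_1'\cup\dots\cup B_{i-1}\cup Y_{i-1}'\cup B_i .$$
By induction, $Z_i'$ and $Z_i$ have the same closure, so $Y_i'$ is dense over $Z_i'$. For $W=Z_h'\cup Y_h'$,
$$r(W)=r(Z_i)+y_i+\sum_{j>i}(|B_j|+y_j),\qquad r(W\setminus Y_i')\le r(Z_i)+\sum_{j>i}\big(|B_j|+(m+1)y_j\big).$$
The difference is at least $y_i-m\sum_{j>i}y_j>0$, so (a) applies. ∎

For $\Lambda\ge1$, call a set $C$ *$\Lambda$-tight* if $b(C)>0$ and $x(C)\le\Lambda b(C)$.

**Lemma 3.** *Let $L=6m\Lambda/\eta$. The values $b(C)$ of all $\Lambda$-tight sets lie in at most $k$ disjoint intervals of the form $(a/L,a]$.*

*Proof.* Choose tight sets $C_1,\dots,C_h$ for as long as possible, where $b(C_1)$ is maximum and $b(C_{i+1})$ is maximum subject to $b(C_{i+1})\le b(C_i)/L$. The intervals $(b(C_i)/L,b(C_i)]$ are disjoint and contain all values in question. We must show $h\le k$.

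Let $U_i=C_i\cup\dots\cup C_h$ and $U_{h+1}=\emptyset$. Then
$$x(U_{i+1})\le\frac{2\Lambda}{L}\,b(C_i)\le\frac{\eta}{3m}\,b(U_i).$$
Fix $i$ and work over $E\setminus U_i$, where the total rank is $b(U_i)$. Remove sets $B^0,\dots,B^m$ from $U_i\setminus U_{i+1}$ in turn, each a maximal independent subset of what is left. Put $A=U_{i+1}\cup B^0\cup\dots\cup B^{m-1}$. By (4),
$$b(A)\le x(A)\le x(U_{i+1})+(1-\eta)b(U_i).$$
Therefore
$$y_i:=|B^m|=b(U_i)-b(A)\ge\eta\,b(U_i)-x(U_{i+1})>0 .$$
For $i<h$ we also obtain $y_i\ge(3m-1)x(U_{i+1})\ge(m+1)b(U_{i+1})\ge(m+1)y_{i+1}$.

Extend $B^m$ by a set $J\subseteq B^0$ to a base of $U_i\setminus U_{i+1}$. Every $B^l$ spans $B^m$. Hence $Y_i=(B^0\cup\dots\cup B^m)\setminus J$ is dense over $Z_i=(E\setminus U_i)\cup J$, with rank $y_i$. Finally, $Z_i\cup Y_i\subseteq E\setminus U_{i+1}\subseteq Z_{i+1}$ for $i<h$. Lemma 2(b) gives $h\le k$. ∎

#### 2.3.2 Progress of a Sampled Set

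For $t>0$ define
$$\psi_t(F)=r(E)-r(F)-t\,x(E\setminus F),\qquad D_t(S)=\max_{F\supseteq S}\psi_t(F).$$
This parametric problem is familiar from the theory of principal partitions [7]. The *deficiency* $D_t(S)$ is non-negative and non-increasing in $S$ and $t$. It is zero exactly when $tx$ is fractionally spanning over $S$. In particular, it is zero for $t\ge1$.

The function $\psi_t$ is supermodular. Consequently there is a unique largest maximizer $F_t(S)$, this maximizer grows with $S$, and $D_t$ is supermodular. Each of these facts follows by comparing two maximizers with their union and intersection. Moreover, $F_t(S)$ is a flat, because taking the closure cannot decrease $\psi_t$. Put
$$\lambda_t(S)=x(E\setminus F_t(S)),\qquad \Delta_t(Q\mid S)=D_t(S)-D_t(S\cup Q),$$
$$\|Q\|_S=\sum_{e\in Q\setminus F_t(S)}(1-mt\,x_e).$$
For fixed $t\in(0,1]$, all three quantities are non-negative and non-increasing in $S$.

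**Lemma 4.** *Let $t\in(0,1]$ and $S,Q_1,\dots,Q_h\subseteq E$, and put $R_i=\bigcup_{j\ne i}Q_j$. For all but at most $k$ indices $i$,*
$$\|Q_i\|_{S\cup R_i}\le(m+1)\Delta_t(Q_i\mid S)-\Delta_t(Q_i\mid S\cup R_i).$$

*Proof.* Let $F_i=F_t(S\cup Q_i)$ and $G_i=F_t(S\cup R_i)$. Then $F_j\subseteq G_i$ for $j\ne i$. Define
$$Z_i=F_i\cap G_i,\qquad W_i=F_i\setminus G_i,\qquad\rho_i=r(W_i\mid Z_i),\qquad\sigma_i=r(W_i\mid G_i).$$

**Claim.** For all but at most $k$ indices, $|W_i|\le(m+1)\rho_i-\sigma_i$.

*Proof of Claim.* Suppose $i$ violates the inequality. We find disjoint sets $J_i,Y_i\subseteq W_i$ such that $Y_i$ is dense over $Z_i\cup J_i$ but is not spanned by $G_i\cup J_i$.

Apply Lemma 1 to $W_i$ and $Z_i$. If the dense set is non-empty, take it as $Y_i$ and let $J_i=\emptyset$. This works because $G_i$ is a flat disjoint from $W_i$.

Otherwise, $W_i$ splits into $m+1$ sets that are independent over $Z_i$. Extend each of them to a base of $W_i$ over $Z_i$, and let $J_i$ consist of all items used in these extensions. Then $|J_i|\le(m+1)\rho_i-|W_i|<\sigma_i$. The set $Y_i=W_i\setminus J_i$ is dense over $Z_i\cup J_i$. It is not spanned by $G_i\cup J_i$, since $r(G_i\cup J_i)<r(G_i)+\sigma_i=r(G_i\cup W_i)$.

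For any other violating index $j$, the sets $Z_j,J_j,Y_j$ lie in $F_j\subseteq G_i$. Hence the pairs $(Y_i,Z_i\cup J_i)$ satisfy Lemma 2(a), and there are at most $k$ of them. ⋄

Since $Z_i\supseteq S$ and $F_i\cup G_i\supseteq S\cup R_i\cup Q_i$, we have
$$\rho_i-t\,x(W_i)=\psi_t(Z_i)-\psi_t(F_i)\le\Delta_t(Q_i\mid S),$$
$$\sigma_i-t\,x(W_i)=\psi_t(G_i)-\psi_t(F_i\cup G_i)\ge\Delta_t(Q_i\mid S\cup R_i).$$
Substituting into the claim bounds $\sum_{e\in W_i}(1-mt\,x_e)$ by the right-hand side of the lemma. All terms of this sum are positive, and $W_i\supseteq Q_i\setminus G_i$. ∎

A *level set* is a set $Q=\{e\in E_j:x_e\ge v\}$, where $v$ is a positive value of $x$ on the cell $E_j$. Let $v^-$ be the next smaller value on that cell, or $0$ if there is none. For $0\le t\le1+\eta$ define
$$\mu_t(Q)=\int_{v^-}^{v}\frac{m}{(1-mtu)^2}\,du .$$
By (4), these weights are finite and non-decreasing in $t$. They satisfy
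$$\sum_{Q\ni e}\mu_t(Q)=\frac{m\,x_e}{1-mt\,x_e}.\tag{5}$$
For $t\in(0,1]$ it follows that $\sum_Q\mu_t(Q)\|Q\|_S=m\lambda_t(S)$. Put
$$\gamma_t(S)=\sum_Q\mu_t(Q)\Delta_t(Q\mid S),\qquad V_t(S)=\gamma_t(S)+m\lambda_t(S).$$
Thus $\gamma_t$ is the expected rate at which $D_t$ falls when level sets are sampled at rates $\mu_t$. Both $\gamma_t$ and $V_t$ are non-increasing in $S$.

**Lemma 5.** *Let $t\in(0,1]$. If $\gamma_t(S)<(1-2\eta)\lambda_t(S)$, there is a union $R$ of at most $k/\eta$ level sets with $V_t(S\cup R)\le(1-\eta/2)V_t(S)$.*

*Proof.* Let $h=\lceil k/\eta\rceil$. Draw $Q_1,\dots,Q_h$ independently, choosing $Q$ with probability $\mu_t(Q)\|Q\|_S/(m\lambda_t(S))$. With $R_i$ as in Lemma 4, consider the ratios
$$\frac{\|Q_i\|_{S\cup R_i}-(m+1)\Delta_t(Q_i\mid S)+\Delta_t(Q_i\mid S\cup R_i)}{\|Q_i\|_S}.$$
Each is at most $1$, and at most $k$ of them are positive. By symmetry, the first has expectation at most $k/h\le\eta$. Fix $R=R_1$ so that its conditional expectation is at most $\eta$.

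A level set with $\|Q\|_S=0$ lies in $F_t(S)$, so its numerator is zero. We may therefore sum over all level sets, and obtain
$$m\lambda_t(S\cup R)-(m+1)\gamma_t(S)+\gamma_t(S\cup R)\le\eta m\lambda_t(S).$$
The assumption on $\gamma_t(S)$ now gives $V_t(S\cup R)\le V_t(S)-\eta m\lambda_t(S)$. It also gives $V_t(S)\le2m\lambda_t(S)$, which completes the proof. ∎

#### 2.3.3 The Sampling Process

We grow a set $S$ in continuous time. Level sets arrive according to independent Poisson processes and are added to $S$. We also allow *repairs*. A repair takes no time, may depend on the past, and adds items from a few cells. Put
$$q=\lceil c_0k\eta^{-2}\ln(km/\eta)\rceil,\qquad L=6mq/\eta,\qquad\nu=\frac{(1+\eta)^2}{1-2\eta}.$$
Since $\ln L=O(\ln(km/\eta)+\ln c_0)$, a sufficiently large absolute constant $c_0$ ensures
$$q\,(1+qL/\eta)^k\,e^{-\eta^2q}\le\eta,\qquad16k(5+\log_2L)\le\eta^2q.\tag{6}$$

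**Lemma 6.** *Start with $S=\emptyset$. At time $s\in[0,1+\eta]$, let each level set $Q$ arrive at rate $\nu\mu_\tau(Q)$, where $\tau=1+\eta-s$. There is a repair rule using $O(qk^2\eta^{-2}\log L)$ cells such that the final set satisfies $D_{1/q}(S)=0$ with probability at least $1-\eta$.*

*Proof.* Let $t$ range over the grid $\{1/q,2/q,\dots,1\}$. Apply Lemma 3 with $\Lambda=q$. Denote the right endpoints of its intervals by $a_1<\dots<a_h$, where $h\le k$, and put $a_0=0$.

If $D_t(S)>0$, then $C=E\setminus F_t(S)$ satisfies $b(C)=D_t(S)+t\lambda_t(S)$. Hence
$$D_t(S)\le b(C)\le\lambda_t(S)\le q\,b(C),\tag{7}$$
and $C$ is $q$-tight. In particular, there is nothing to prove if $h=0$.

*Repairs.* Whenever a grid point has $D_t(S)>0$ and $\gamma_t(S)<(1-2\eta)\lambda_t(S)$, add the set $R$ of Lemma 5. Just before such a repair, $m\lambda_t\le V_t\le2m\lambda_t$. By (7), $V_t$ then lies in one of the intervals $(ma_i/L,\,2mqa_i]$. The value $V_t$ never increases, and the repair multiplies it by at most $1-\eta/2$. Each grid point therefore causes at most $k(1+\frac2\eta\ln(2qL))$ repairs, which gives the stated number of cells. Once the repairs at a given time are finished,
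$$\gamma_t(S)\ge(1-2\eta)\lambda_t(S)\quad\text{whenever }D_t(S)>0.\tag{8}$$

*Compressing the scales.* Define $\phi(0)=0$ and
$$\phi(D)=\omega_i\Big(D+\frac{\eta a_i}{qL}\Big)\quad\text{for }a_{i-1}<D\le a_i .$$
Choose the slopes $\omega_i>0$ so that $\phi$ is continuous on $(0,a_h]$ and tends to $1$ as $D\downarrow0$. The slopes decrease with $i$. On each piece, $\phi$ grows by a factor of at most $1+qL/\eta$. Thus $1\le\phi\le(1+qL/\eta)^k$ on $(0,a_h]$. For $D\in(a_{i-1},a_i]$ and $0\le D'\le D$,
$$\omega_i(D-D')\le\phi(D)-\phi(D')\le\omega_i\Big(D-D'+\frac{\eta a_i}{qL}\Big).\tag{9}$$
The first inequality is concavity, and the second follows from $\phi(D')\ge\omega_iD'$.

Write $\Phi_t(S)=\phi(D_t(S))$, and suppose $D_t(S)\in(a_{i-1},a_i]$. By (7), $b(C)>a_{i-1}$, so Lemma 3 gives $\lambda_t(S)\ge b(C)>a_i/L$. Evaluating $\psi_{t+1/q}$ at $F_t(S)$ gives $D_{t+1/q}(S)\ge D_t(S)-\lambda_t(S)/q$. By (9),
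$$\Phi_t(S)-\Phi_{t+1/q}(S)\le(1+\eta)\,\omega_i\lambda_t(S)/q .$$
Together with (8) and the first inequality of (9), this yields
$$\sum_Q\nu\mu_t(Q)\big(\Phi_t(S)-\Phi_t(S\cup Q)\big)\ge\nu\omega_i\gamma_t(S)\ge(1+\eta)q\big(\Phi_t(S)-\Phi_{t+1/q}(S)\big).\tag{10}$$
If $D_t(S)=0$, the two outer expressions are both zero.

*The potential.* Consider
$$\Psi=\sum_t\Phi_t(S)\,e^{\eta q(t-\tau)} .$$
Initially $\Psi\le\eta$, by (6). Between arrivals, $\Psi$ grows at rate $\eta q\Psi$. Arrivals and repairs can only decrease it.

As long as $\Psi<1$, every grid point with $D_t(S)>0$ has $t<\tau$, and hence $\mu_\tau\ge\mu_t$. By (10), arrivals then decrease $\Psi$ at an expected rate of at least
$$(1+\eta)q\sum_t(\Phi_t-\Phi_{t+1/q})\,e^{\eta q(t-\tau)}\ge(1+\eta)q(1-e^{-\eta})\Psi\ge\eta q\Psi .$$
So $\Psi$, stopped when it reaches $1$, is a non-negative supermartingale. It reaches $1$ with probability at most $\eta$. Otherwise $\Psi<1$ at $\tau=0$, which forces $D_t(S)=0$ at every grid point. ∎

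**Lemma 7.** *Start with a set $S=S_1$ such that $D_{1/q}(S_1)=0$, and let each level set $Q$ arrive at rate $\mu_0(Q)$. There is a repair rule using at most $k^2\lceil\log_2(2m+2)\rceil$ cells such that $S$ is spanning after time $\eta$ with probability at least $1-\eta$.*

*Proof.* Run the process until $D=r(E)-r(S)$ is zero. For the current set $S$, apply Lemma 1 to each $E_j\setminus S$ with $Z=S$. Call the dense sets $Y_j$ and their union $Y$.

If $r(Y\mid S)\ge D/2$, make a repair by adding a minimal subfamily of the $Y_j$ that spans $Y$ over $S$. By Lemma 2(a), this subfamily has at most $k$ members. The added set is dense over $S$ and has rank between $D/2$ and $D$ over $S$, so $D$ is at least halved. Taking every $\lceil\log_2(2m+2)\rceil$-th repair, beginning with the first, gives a sequence as in Lemma 2(b). This proves the bound on the number of cells.

If no repair is due, then $C=E\setminus(S\cup Y)$ satisfies $D/2<b(C)\le D$. For every level set $Q$, the set $Q\cap C$ splits into $m+1$ sets that are independent over $S$. By (5), $D$ falls at expected rate
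$$\sum_Q\mu_0(Q)\,r(Q\mid S)\ge\frac{m}{m+1}\,x(C)\ge\frac{x(C)}2 .$$

For $i\ge0$, let $\Lambda_i$ be the minimum of $x(C)/b(C)$ over all $C\subseteq E\setminus S_1$ with $2^{i-1}<b(C)<2^{i+1}$. Put $\Lambda_i=\infty$ if there is no such set. Since $D_{1/q}(S_1)=0$, we have $\Lambda_i\ge q$.

While $2^i\le D<2^{i+1}$, the expected rate of decrease is at least $2^{i-2}\Lambda_i$. The total decrease from such states is less than $2^{i+1}$. The expected time spent in them is therefore at most $8/\Lambda_i$.

By Lemma 3, at most $k(3+\log_2(6m\Lambda/\eta))$ indices satisfy $\Lambda_i\le\Lambda$. Grouping the indices according to $2^lq\le\Lambda_i<2^{l+1}q$, we bound the expected total time by
$$\sum_{l\ge0}\frac{8k(4+l+\log_2L)}{2^lq}=\frac{16k(5+\log_2L)}{q}\le\eta^2 .$$
Markov's inequality completes the proof. ∎

We now round with one random threshold per cell. This is a standard device for submodular costs; see, for example, [4].

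**Theorem 2.** *Let $m,k\ge1$ with $\kappa_{m+1}(M)\le k$, let $0<\eta\le1/20$, and put $\alpha=(1+7\eta)m$. Let $x$ be any fractionally spanning vector and $E_1,\dots,E_T$ any partition of $E$. Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $(0,1]$, and let*
$$S^*=\bigcup_{j\in[T]}\{e\in E_j:\alpha x_e\ge\theta_j\}.$$
*With probability at least $1-2\eta$, the set $S^*$ can be made spanning by adding at most*
$$N=O\big(k^3\eta^{-4}\log^2(km/\eta)\big)$$
*cells.*

*Proof.* Items with $\alpha x_e\ge1$ always belong to $S^*$, so we contract them. This does not increase $\kappa_{m+1}$. The remaining vector is fractionally spanning and satisfies (4).

Run the arrivals of Lemma 6, followed by those of Lemma 7 for time $\eta$. With probability at least $1-2\eta$, the arrived sets and the repairs together are spanning. The repairs use at most $N$ cells.

The arrival rates do not depend on the repairs. By (5) and Bernoulli's inequality, an item $e$ lies in an arrived set with probability at most
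$$1-\big(1-(1+\eta)mx_e\big)^\nu+\eta mx_e\le\big(\nu(1+\eta)+\eta\big)mx_e\le\alpha x_e .$$
Within a cell, the union of the arrived sets is a level set or is empty. These unions are independent across cells. As the level sets of a cell form a chain, we can couple the process with the thresholds so that $S^*$ contains every arrived set. ∎

### 2.4 An Approximation Algorithm

Let $\hat f(x)=\int_0^1f(\{e:x_e\ge v\})\,dv$ be the Lovász extension of $f$. It is convex, agrees with $f$ on incidence vectors, and can be minimized over the base polytope in polynomial time by the ellipsoid method [11]. We keep $m,k,\eta,\alpha,N$ as in Theorem 2, and first treat instances in which all individual costs are small.

**Lemma 8.** *Let $\beta>0$, and suppose that $\underline c_e\le\beta$ for all $e$ and $g_j(P_j)\le\eta\beta$ for all $j$. Let $x$ be in the base polytope. With $n^{O(N)}$ operations, we can find a base $B$ that with probability at least $1/2$ satisfies*
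$$f(B)\le(1+15\eta)\,m\,\hat f(x)+3N\beta .$$

*Proof.* Sort each region by non-increasing $x_e$ and cut it into consecutive cells, closing a cell as soon as its $\underline c$-cost reaches $\beta$. Every cell then has $f$-value at most $3\beta$. Draw $S^*$ as in Theorem 2.

The expected linear cost of $S^*$ is at most $\alpha\,\underline c^tx$. By subadditivity, we may bound the deviations cell by cell. The first cell of region $j$ contributes at most $\alpha\hat g_j(x)$ in expectation. A later cell $E'$ with predecessor $E''$ contributes at most
$$\eta\beta\,\alpha\max_{e\in E'}x_e\le\eta\alpha\sum_{e\in E''}\underline c_ex_e .$$
Hence $\mathbb E f(S^*)\le(1+\eta)\alpha\hat f(x)$. By Markov's inequality, with probability at least $3\eta$,
$$f(S^*)\le(1+4\eta)(1+\eta)\alpha\hat f(x)\le(1+15\eta)\,m\,\hat f(x).$$

With probability at least $\eta$, this bound and the conclusion of Theorem 2 both hold. We try all collections of at most $N$ cells, add each to $S^*$, and extract a base whenever the result is spanning. The added cells cost at most $3N\beta$. We repeat this $\lceil1/\eta\rceil$ times and return the best base found, or an arbitrary base if there is none. ∎

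**Theorem 3.** *Let integers $m,k\ge1$ and $\varepsilon\in(0,1]$ be given. For matroids with $\kappa_{m+1}(M)\le k$, the robust base problem with non-negative data and uncertainty set (1) or (2) has a randomized $(1+\varepsilon)m$-approximation. For any number of regions, its running time is*
$$n^{O(k^3\varepsilon^{-6}\log^2(2km/\varepsilon))}$$
*times a polynomial in the input length.*

*Proof.* Put $\eta=\varepsilon/20$. We have $\mathrm{OPT}=0$ exactly when the items with $f(\{e\})=0$ are spanning, so assume $\mathrm{OPT}>0$. Let $B^*$ be an optimal base, and let $\pi_j^*$ attain (3) for $B^*\cap P_j$. The value $\mathrm{OPT}$ is within a factor $n$ of $\max_{e\in B^*}f(\{e\})$. Among $O(n\log n)$ candidates we can thus guess $\beta$ with
$$\frac{\eta\,\mathrm{OPT}}{2N}\le\beta\le\frac{\eta\,\mathrm{OPT}}{N}.$$

*Regions.* At most $2N/\eta^2$ regions satisfy $\Gamma_j\pi_j^*>\eta\beta$. Guess these regions and their multipliers. In each of them, replace $\underline c_e$ by $\underline c_e+d_e(\pi_j^*)$, set the deviations to zero, and record the constant cost $\Gamma_j\pi_j^*$.

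In every other region, let $\bar\pi_j$ be the largest $\pi\in\Pi_j$ with $\Gamma_j\pi\le\eta\beta$. Move the amount $d_e(\bar\pi_j)$ from $d_e$ to $\underline c_e$. For both (1) and (2), this has the same effect as restricting (3) to $\pi\le\bar\pi_j$, a range that includes $\pi_j^*$. The new deviation function is at most $\Gamma_j\bar\pi_j\le\eta\beta$.

*Items.* At most $2N/\eta$ items of $B^*$ now have linear cost above $\beta$. Guess them, record their linear costs as a constant, and set those costs to zero. Delete all other items of linear cost above $\beta$. For the correct guess, $B^*$ survives, so the rank is unchanged and $\kappa_{m+1}$ does not increase.

Let $f'$ be the new objective and $C_0\ge0$ the sum of the recorded constants. Then $f\le C_0+f'$ on all subsets of the remaining items, with equality at $B^*$. Minimize $\hat f'$ over the base polytope and apply Lemma 8. With probability at least $1/2$, the resulting base satisfies
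$$f(B)\le C_0+(1+15\eta)\,m\,f'(B^*)+3\eta\,\mathrm{OPT}\le(1+\varepsilon)\,m\,\mathrm{OPT}.$$
There are $n^{O(N/\eta^2)}$ guesses. We discard those that reduce the rank and return the best base over the others. ∎

Lemma 8 also bounds the gap of the compact formulation in [10].

**Corollary 1.** *Consider (1) under the assumptions of Theorem 3. Let $\mathrm{LP}$ be the value of the compact formulation of [10] when $x$ is relaxed to the base polytope, and let $c_{\max}$ be the largest of the numbers $\underline c_e$ and $\Gamma_j$. Then*
$$\mathrm{OPT}\le(1+\varepsilon)\,m\cdot\mathrm{LP}+O\big(k^3\varepsilon^{-5}\log^2(2km/\varepsilon)\big)\,c_{\max}.$$

*Proof.* By duality, $\mathrm{LP}$ is the minimum of $\max_{c\in\mathcal U}c^tx$ over the base polytope. The adversary spends each budget in order of non-increasing $x_e$, so this maximum equals $\hat f(x)$. The case $c_{\max}=0$ is trivial. Otherwise, apply Lemma 8 with $\eta=\varepsilon/20$ and $\beta=c_{\max}/\eta$. ∎

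### 2.5 The Approximation Threshold

For a class $\mathcal M$, let $m^*(\mathcal M)$ be the least integer $m\ge1$ such that $\kappa_{m+1}$ is polylogarithmic on $\mathcal M$. If there is no such integer, put $m^*(\mathcal M)=\infty$.

**Theorem 4.** *Let $\mathcal M$ be a class as in Section 2.2, and write $m^*=m^*(\mathcal M)$. Consider randomized quasi-polynomial algorithms for the robust base problem on $\mathcal M$, with non-negative data and uncertainty set (1) or (2).*

1. *If $m^*<\infty$, ratio $m^*+\varepsilon$ is achievable for every fixed $\varepsilon>0$. The running time is polynomial if $\kappa_{m^*+1}$ is bounded on $\mathcal M$.*
2. *Under (H), there is an approximation scheme if and only if $m^*=1$, and a constant-factor approximation if and only if $m^*<\infty$.*
3. *Under (H) and the UGC, no constant ratio smaller than $m^*$ is achievable.*

*Proof.* The first statement follows from Theorem 3. For every integer $m$ with $2\le m\le m^*$, the parameter $\kappa_m$ is not polylogarithmic on $\mathcal M$. Theorem 1 with the gaps of [12, 5] gives the lower bounds in the second statement. With the gap of [15] it gives the third. ∎

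The parameter is often easy to bound. Recall that a matroid is *paving* if every set with fewer than $r(E)$ items is independent.

**Lemma 9.**

*(a) If every cocircuit of $M$ has at most $m$ items, then $\kappa_{m+1}(M)=0$.*

*(b) Suppose the spanning sets are described by constraints $|S\cap C|\ge p_C$ for $C\in\mathcal C$. Then $\kappa_2(M)\le|\mathcal C|$. If $\mathcal C$ is a union of $g$ chains, then $\kappa_2(M)\le g\log_2(n+1)$.*

*(c) If $M$ is paving, then $\kappa_2(M)\le3$.*

*Proof.* Take a contained representative selection problem. Let $A_i$ be the union of the blocks of part $i$, and let $A=\bigcup_{i\ge1}A_i$.

(a) The set $A_0\cup(A\setminus A_1)$ is not spanning, so it misses a cocircuit. Every block of part $1$ must meet this cocircuit, so there are at most $m$ blocks.

(b) The set $A_0\cup(A\setminus A_i)$ violates the constraint of some $C_i\in\mathcal C$. That constraint holds if we add to $A_0$, from each part, the block with fewer items in $C_i$. Hence $A_i$ contains more than half of $A\cap C_i$, and the sets $C_i$ are distinct. Along a chain of these sets, each number $|A_i\cap C_i|$ exceeds the sum of the preceding ones. A chain of length $l$ therefore needs at least $2^l-1$ items.

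(c) For $i\ne j$, submodularity shows that $A_0\cup(A\setminus(A_i\cup A_j))$ has rank at most $r(E)-2$. As $M$ is paving, this set has at most $r(E)-2$ items. The union of $A_0$ with the smaller block of every part has at least $r(E)$ items. Thus any two parts together contain more than half of $A$, which is impossible with four parts. ∎

Representative selection with parts of size $m$ has $\kappa_m=n/m$ and, by (a), $\kappa_{m+1}=0$. So every positive integer occurs as a value of $m^*$.

Part (b) covers selection, which has a single constraint. It also covers the choice of a largest feasible set of unit-time jobs with deadlines on one machine. There, $S$ is spanning if and only if it contains at least $r(E)-t$ jobs with deadline after $t$, for every integer $t\ge0$. These constraints form one chain.

Part (c) shows that $\kappa_2$ can be bounded even when the number of constraints is exponential. It also shows that the $\varepsilon$ in Theorem 3 is needed, by a classical construction for matroid matching (cf. [17]). Given a graph with more than $p\ge2$ vertices, create a region of two items for each vertex. Declare every set of $2p$ items a base, except the unions of $p$ regions whose vertices do not form a clique. This is a paving matroid. With $\underline c=0$, $d=1$ and $\Gamma=1$, we have $\mathrm{OPT}\le p$ exactly when there is a clique of size $p$. The exact problem is thus strongly NP-hard already for $\kappa_2\le3$.

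## 3 Conclusions and Further Research

For matroid base problems with non-negative costs, the representative selection problems contained in a class determine which constant ratios can be reached in randomized quasi-polynomial time. The algorithm is unconditional, and its ratio is optimal under (H) and the UGC. Table 1 lists some instances.

| Nominal problem | Parameter | $m^*$ | Consequence |
|---|---|---|---|
| Selection | $\kappa_2\le1$ | $1$ | in P [10] |
| Bases of paving matroids | $\kappa_2\le3$ | $1$ | polynomial-time scheme; strongly NP-hard |
| Unit-time jobs with deadlines | $\kappa_2\le\log_2(n+1)$ | $1$ | quasi-polynomial scheme |
| Representative selection, parts of size $m$ | $\kappa_m=n/m$, $\kappa_{m+1}=0$ | $m$ | threshold $m$ |
| Spanning tree | $\kappa_m$ can be linear for each $m$ | $\infty$ | no constant ratio |

*Table 1: Examples for Theorem 4. The schemes are randomized. The last two rows reflect the known hardness of covering problems and use the assumptions of Theorem 4.*

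Several questions remain open. The first is whether the algorithm can be derandomized, and whether $k$ and $\varepsilon$ can be removed from the exponent of $n$. The second is the true dependence on $k$ in Theorem 2, for which we obtained a cubic bound up to logarithmic factors. Finally, the proof uses submodularity of the rank throughout, and the algorithm does not apply to paths, cuts or assignments. It would be valuable to know which obstructions govern classes of such problems.
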